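# How Much Feature Learning Does Long-Tailed Learning Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the long-tailed data model of Laurent, von Brecht and Bresson, features tailored to a hidden partition of the vocabulary classify rare sentences perfectly, while features fixed in advance fail. We ask how much information about the partition the features must contain. For $n$ words, $R$ categories and sentences of length $L<n/2$, with $1\ll\log R\ll L$, the answer is asymptotically
$$\sqrt{\frac{n(n-2L)\log R}{\kappa L}}$$
nats, where $\kappa$ depends only on the number of concepts. The best nearest neighbor accuracy jumps from $0$ to $1$ at this value. The lower bound holds for arbitrary feature maps, and is attained by attaching soft concept labels to a vanishing fraction of the words. For $L>n/2$ no feature learning is needed.

## 1 Introduction

Laurent, von Brecht and Bresson [1] study a classification problem in which words are secretly partitioned into concepts, and some subcategories appear only once in the training set. They analyze two extremes. If the partition is known, a simple feature map makes the nearest neighbor rule exact. If nothing is known, then at their parameters every feature map has error above $98.4\%$. They propose the size of a collection of tasks as a measure of what the designer of the features knows, but prove nothing about collections between the two extremes.

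This leaves open whether the required learning is substantial. Their theorem would allow a practitioner to succeed by trying a hundred hand-crafted kernels and keeping the best. It would also allow a problem in which every word must be learned correctly. We therefore ask: *what is the largest collection of partitions that one feature map can serve, and how many bits of the feature map have to be learned?*

We find a sharp threshold, including its leading constant. The required information is much more than $\sqrt n$, so selecting among $e^{\sqrt n}$ kernels does not help. It is also a vanishing fraction of the information in the partition. The threshold tends to zero, on its natural scale, as $L$ approaches $n/2$. Beyond that length the fixed kernel of [1] succeeds, and we determine how many categories it can handle.

Section 2 recalls the model and Section 3 states the main results. Section 4 treats learned features and long sentences. Section 5 outlines the proof, and the appendix gives all the details.

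**Related work.** The follow-up paper [2] describes the word embeddings of trained networks in a variant of the model. Separations between learned and fixed features usually bound the dimension or the norm of a linear predictor [3, 4], and [5] allows selection among a limited number of feature spans. Our feature spaces are unrestricted, and the resource is the information used to choose one. Brown et al. [6] bound the information that a learner must retain about its training examples, whereas we count information about a shared latent structure.

The closest mathematics is in one-way communication. Gavinsky et al. [7] proved that the $\alpha$-partial matching problem costs $\Theta(\sqrt{n/\alpha})$ bits. Kapralov, Khanna and Sudan [8] gave an $\Omega(\sqrt n)$ bound for sparse random graphs; see [9] for recent generalizations. These works explain why a square root appears, and we borrow their use of Fourier level inequalities. They determine costs up to constant factors, at constant error. We obtain the leading constant for vanishing false-positive probability, throughout the subcritical phase.

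Our testing problem is in the spirit of Ahlswede and Csiszár [10], and $\kappa$ is a low-rate relative of the clustering functional in [11]. Decorrelating a measure by conditioning on a few linear statistics is an idea that we take from Eldan [12]. The role of cycles in detecting planted partitions is known from [13].

## 2 The Data Model

We write $n$ and $q\ge2$ for the numbers of words and concepts, called $n_w$ and $n_c$ in [1]. Let $\Phi$ be the set of *equipartitions*, the maps $\varphi:[n]\to[q]$ that assign $n/q$ words to each concept. A sentence is an element of $\mathcal X=[n]^L$. A sequence of concepts $\mathbf c\in[q]^L$ generates a sentence by drawing its $\ell$-th word uniformly from $\varphi^{-1}(c_\ell)$, independently for each $\ell$.

A task consists of $\varphi$ together with a familiar sequence $\mathbf c_r$ and an unfamiliar sequence $\mathbf c'_r$ for each category $r\in[R]$. These $2R$ sequences are independent and uniform. Category $r$ has $n_{\rm spl}\ge2$ training sentences. The first is generated by $\mathbf c'_r$ and the others by $\mathbf c_r$. The test sentence is generated by $\mathbf c_r'$ for a uniformly random $r$.

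A feature map $\psi$ sends $\mathcal X$ into a Hilbert space and defines the similarity $K(\mathbf x,\mathbf y)=\langle\psi(\mathbf x),\psi(\mathbf y)\rangle$. The nearest neighbor rule succeeds if some training sentence of the correct category is strictly more similar to the test sentence than all training sentences of the other categories.

For $A\subset\Phi$, let $\mathrm{err}(\psi,A)$ be the probability of failure when $\varphi$ is uniform in $A$. This is the averaged error of [1] for the collection of all tasks whose partition lies in $A$. Being told that $\varphi\in A$ is worth $\log(|\Phi|/|A|)$ nats. Logarithms are natural throughout.

## 3 Statement and Discussion of Main Results

We start with the parameters of [1], for which $|\Phi|\approx2^{334.3}$.

**Theorem 1.** *Let $L=9$, $n=150$, $q=5$, $R=1000$ and $n_{\rm spl}\ge2$. If a feature map $\psi$ satisfies $\mathrm{err}(\psi,A)\le1\%$, then $|A|\le2^{-144}|\Phi|$.*

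**Interpretation:** A library that contains a $99\%$ accurate feature map for every partition must have at least $2^{144}$ members. The $98.4\%$ bound of [1], combined with Markov's inequality, gives about $2^6$.

**Main Theorem:** Let $h(t)=(1+t)\log(1+t)-t$ for $t\ge-1$. For a probability vector $p$ on $[q]$, let $D(p)=\sum_cp(c)\log(qp(c))$. Define
$$\kappa=\kappa(q):=\sup\ \frac{\sum_{i,j=1}^J h\big(q\langle p_i,p_j\rangle-1\big)}{\big(\sum_{i=1}^JD(p_i)\big)^2},\tag{1}$$
where the supremum is over finite lists of probability vectors, not all uniform. Appendix A shows that $\kappa(2)=2$ and that $\kappa(q)$ is of order $q/\log q$.

We fix $q$ and $n_{\rm spl}$, and let $n\to\infty$ with
$$R\to\infty,\qquad \log R=o(L),\qquad \limsup 2L/n<1.\tag{2}$$
Set
$$B^\star:=\sqrt{\frac{n(n-2L)\log R}{\kappa L}} .$$
Under (2) we have $\sqrt n\ll B^\star\ll n$.

**Theorem 2 (Main Theorem).** *Assume (2) and fix $\varepsilon\in(0,1)$.*

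1. *If $|A|\ge e^{-(1-\varepsilon)B^\star}|\Phi|$, then $\inf_\psi\mathrm{err}(\psi,A)\to1$.*
2. *There are sets $A$ with $|A|\ge e^{-(1+\varepsilon)B^\star}|\Phi|$, and feature maps $\psi$, such that $\max_{\varphi\in A}\mathrm{err}(\psi,\{\varphi\})\to0$.*

The feature map in part 2 marks a vanishing fraction of the words, each with a vector $p_i$ that expresses a belief about its concept. Part 1 shows that no other use of the same information does better to leading order. This includes lists of synonyms and parity checks between distant words.

It matters that the labels are soft. Recording exact concepts corresponds to the list of the $q$ point masses, whose ratio in (1) is $1/\log q$. For $q=5$ this is $0.62$, whereas the single vector $(\frac12,\frac18,\frac18,\frac18,\frac18)$ gives $2.70$. With exact labels, our construction would need more than twice as many bits.

## 4 Learned Features and Long Sentences

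An *$N$-learner* consists of feature maps $\psi_1,\dots,\psi_N$, fixed in advance, and a rule that selects an index $M$ as a function of the task and the training set. The test sentence is classified by the nearest neighbor rule with $\psi_M$. For example, an encoder with $b$ bits of trainable parameters is a $2^b$-learner, however it is trained.

**Theorem 3.** *Assume (2) and $R\ge n$, let $\varphi$ be uniform in $\Phi$, and fix $\varepsilon\in(0,1)$.*

1. *Every $N$-learner with $\log N\le(1-\varepsilon)B^\star$ has error $1-o(1)$.*
2. *Some $N$-learner with $\log N\le(1+\varepsilon)B^\star$ has error $o(1)$. If $n_{\rm spl}\ge3$, its selection rule needs only the (ordered) training set.*

The factor $n-2L$ in $B^\star$ reflects a real transition. Recall the kernel of [1],
$$K^\star(\mathbf x,\mathbf y)=\frac{q^L}{n^L}\,\frac{|\{\varphi\in\Phi:\varphi(x_\ell)=\varphi(y_\ell)\text{ for all }\ell\}|}{|\Phi|},$$
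and let $\psi^\star$ be its feature map. For $s>1$, let $\theta(s)$ be the positive root of $1-\theta=e^{-s\theta}$, and put $\gamma(d)=\frac12\int_1^d\theta(s)^2ds$.

**Theorem 4.** *Fix $q$ and $n_{\rm spl}$, and suppose that $2L/n\to d\in(1,\infty)$.*

1. *If $\limsup n^{-1}\log R<\gamma(d)\log q$, then $\mathrm{err}(\psi^\star,\Phi)\to0$.*
2. *If $\liminf n^{-1}\log R>\gamma(d)\log q$, then $\inf_\psi\mathrm{err}(\psi,\Phi)\to1$.*

In particular, the growth condition $\log R=o(L)$ requires no learning at all when $d>1$.

All our results concern the nearest neighbor rule, as do the theorems of [1]. We do not treat the critical case $2L/n\to1$. We have no closed form for $\kappa(q)$ when $q\ge3$, and we make no claim of computational efficiency.

## 5 Proof Outline — Testing and the Pair Graph

Let $Q$ be the uniform law on $\mathcal X\times\mathcal X$. Let $P_\varphi$ be the uniform law on pairs $(\mathbf x,\mathbf y)$ with the same sequence of concepts, and let $P_A$ be its average over $\varphi\in A$. To succeed, a kernel must recognize pairs drawn from $P_A$ while accepting only about a fraction $1/R$ of the pairs drawn from $Q$. The core of the paper is the following statement.

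**Proposition 5.** *Assume (2) and fix $\varepsilon\in(0,1)$. Then $P_A(T)\to0$, uniformly over all $A\subset\Phi$ with $|A|\ge e^{-(1-\varepsilon)B^\star}|\Phi|$ and all $T\subset\mathcal X\times\mathcal X$ with $Q(T)\le(\log R)/R$.*

As in [1], a pair of sentences defines a graph on the vocabulary, with edges $\{x_\ell,y_\ell\}$. We keep loops and multiplicities. Under $P_\varphi$ every component lies inside one concept, and the mean degree is $d=2L/n$.

Suppose that we know $B$ nats about $\varphi$, and reveal the edges one at a time. The first ingredient is a sharp inequality showing that one edge carries at most about $\kappa(B/n)^2$ nats of evidence for $P_A$ against $Q$.

Later edges carry more, because they join components and so compare more pairs of words. The danger is that the $B$ nats might be arranged to become most informative about the largest components. The second ingredient excludes this. We delete the edges of two components, and show that their contribution is proportional to the product of their sizes. The gain is therefore only the square $(1-d)^{-2}$ of the mean component size.

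Integrating over the edges gives total evidence $\kappa(B/n)^2L/(1-2L/n)$. This equals $\log R$ exactly when $B=B^\star$.

# Appendix

Appendix A bounds $\kappa$. Appendix B reduces classification to testing and proves Theorem 1. Appendices C and D prove Proposition 5, and with it part 1 of Theorem 2. Appendix E proves part 2, and Appendix F proves Theorems 3 and 4. We also call concepts *colors*. Implied constants may depend on $q$, $n_{\rm spl}$ and the gap in $\limsup2L/n<1$.

We use two elementary facts throughout. First, $h$ is convex, and $h(t)/t^2=\int_0^1\frac{1-s}{1+st}\,ds$ is continuous, positive and decreasing on $[-1,\infty)$. Second, for $0\le d<1$ the Borel distribution
$$\pi_k=\frac{k^{k-1}d^{k-1}e^{-dk}}{k!},\qquad k\ge1,$$
satisfies
$$\sum_k\pi_k=1,\qquad\sum_kk\pi_k=\frac1{1-d},\qquad\pi_k\le(de^{1-d})^{k-1}.\tag{3}$$

## A Properties of the Constant $\kappa$

**Lemma 6.** *We have $\max\{2,\ h(q-1)/\log^2q\}\le\kappa(q)\le6q/\log q$, and $\kappa(2)=2$.*

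*Proof.* For the lower bounds, take $J=1$ and let $p_1$ either tend to the uniform vector or be a point mass.

For the upper bound, let $\Psi(u)=u\log(1+u)$. Then $h(u)\ge\Psi(u)/2$ for $u\ge0$, and $h(t)\le\Psi(|t|)/\log2$ for $t\ge-1$. Given $p$, put $v=qp-\mathbf 1$ and $u=\|v\|_2\le q$. Since $h(t)/t^2$ decreases,
$$qD(p)=\sum_ch(v_c)\ge h(u)\ge\Psi(u)/2.$$
For a second vector $p'$ we have $|q\langle p,p'\rangle-1|\le uu'/q$.

For $0\le s\le1$, the ratio $\log(1+su')/\log(1+u')$ increases with $u'$, because its numerator is a convex function of its denominator and both vanish at $u'=0$. Taking $s=u/q$ gives $\Psi(uu'/q)\le\Psi(u)\Psi(u')/(q\log(1+q))$. Hence $h(q\langle p,p'\rangle-1)\le6qD(p)D(p')/\log q$.

For $q=2$, write $p_i=(\frac{1+m_i}2,\frac{1-m_i}2)$ and $M_s=\sum_im_i^s$. By the power series of $h$, the numerator in (1) is
$$\sum_{s\ge2}\frac{(-1)^sM_s^2}{s(s-1)}\le M_2\sum_{s\ge2\text{ even}}\frac{M_s}{s(s-1)}=M_2\sum_iD(p_i).$$
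Finally, $M_2\le2\sum_iD(p_i)$. ∎

## B Generalization Error and Testing

The following reduction is essentially that of [1, Appendix B].

**Lemma 7.** *Let $(\mathbf x,\mathbf y)\sim P_A$, and let $\mathbf z_1,\dots,\mathbf z_{2R-1}$ be uniform sentences, independent of each other and of this pair. Then*
$$1-\mathrm{err}(\psi,A)\le\mathbb P\big[K(\mathbf x,\mathbf y)>K(\mathbf x,\mathbf z_j)\text{ for all }j\big]+1/R.$$

*Proof.* Let $\mathbf x$ be the test sentence and $\mathbf y$ the unfamiliar training sentence of its category. Success implies one of two events:

- (a) $\mathbf y$ is strictly more similar to $\mathbf x$ than every other training sentence.
- (b) A familiar sentence of the correct category is strictly more similar to $\mathbf x$ than all familiar sentences of the other categories.

Given $\varphi$, the familiar samples of the $R$ categories are i.i.d. and independent of $\mathbf x$. So (b) has probability at most $1/R$. For (a), keep one training sentence from each of the other $2R-1$ sequences of concepts. These are i.i.d. uniform and independent of $(\varphi,\mathbf x,\mathbf y)$. ∎

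**Proof of Theorem 2, part 1, given Proposition 5.** Let $T$ be the set of pairs $(\mathbf x,\mathbf y)$ such that $K(\mathbf x,\mathbf z)\ge K(\mathbf x,\mathbf y)$ for at most a fraction $(\log R)/R$ of all sentences $\mathbf z$. Then $Q(T)\le(\log R)/R$, and Lemma 7 gives
$$1-\mathrm{err}(\psi,A)\le P_A(T)+\Big(1-\frac{\log R}R\Big)^{2R-1}+\frac1R.\tag{4}$$
All three terms tend to zero. ∎

Let $H_2$ be the binary entropy function.

**Lemma 8.** *If $\mathrm{err}(\psi,A)\le1-p-1/R$ with $p\ge1/2$, then*
$$\log\frac{q^n}{|A|}\ge\frac nL\big(p\log(2R)-H_2(p)\big)-\Big(q+\frac{L-1}2\Big)\log q.$$

*Proof.* The event in Lemma 7 has probability at least $p$. If $P_A$ is replaced by $Q$, its probability is at most $1/(2R)$. Data processing gives $\mathrm{KL}(P_A\|Q)\ge p\log(2R)-H_2(p)$.

We bound this divergence by the chain rule. Let $F$ denote the first $\ell$ pairs of words. Draw one uniform word $a_j$ from each concept $j$. Draw a uniform concept $c$, and a uniform word $b$ in it. Then $(a_c,b)$ has the law of the next pair, and each of its coordinates is uniform given $F$. The next term of the chain rule is therefore
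$$I(a_c;b\mid F)\le I(c,a_1,\dots,a_q;b\mid F)=\frac1n\,\mathbb E\sum_{v\in[n]}D(p_v),$$
where $p_v$ is the law of $\varphi(v)$ given $(F,a_1,\dots,a_q)$.

These observations carry at most $(\ell+q)\log q$ nats about $\varphi$. By subadditivity of entropy,
$$\mathbb E\sum_vD(p_v)\le\log(q^n/|A|)+(\ell+q)\log q.$$
Sum over $0\le\ell<L$. ∎

**Proof of Theorem 1.** Take $p=0.989$. Then $p\log2000-H_2(p)>7.456$, so $\log(5^{150}/|A|)>109.7$. Also $|\Phi|=150!/(30!)^5$ gives $\log(5^{150}/|\Phi|)<9.7$. Hence $\log(|\Phi|/|A|)>100>144\log2$. ∎

## C Two Estimates for Dense Distributions of Colorings

Call a probability measure $\nu$ on $[q]^m$ *$B$-dense* if $\nu(\varphi)\le e^Bq^{-m}$ for all $\varphi$. Write
$$X_{ab}=q\,\nu(\varphi_a=\varphi_b)-1\in[-1,q-1].$$

### C.1 A Sharp Bound on Pair Correlations

**Lemma 9.** *If $\nu$ is $B$-dense, $B\to\infty$ and $m=o(B^2)$, then $\sum_{a,b}h(X_{ab})\le(\kappa+o(1))B^2$.*

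*Proof.* Let $\sigma\in\mathbb R^{mq}$ have blocks $\sigma_a=e_{\varphi_a}-\mathbf 1/q$. Under the uniform law, Hoeffding's lemma gives $\mathbb Ee^{\langle v,\sigma\rangle}\le e^{\|v\|^2/2}$.

Let $W\ne0$ be positive semidefinite, let $\lambda=1/(4\|W\|)$, and let $\xi$ be a standard Gaussian vector. Then, still under the uniform law,
$$\mathbb Ee^{\lambda\langle\sigma,W\sigma\rangle}=\mathbb Ee^{\sqrt{2\lambda}\langle W^{1/2}\xi,\sigma\rangle}\le\det(I-2\lambda W)^{-1/2}\le e^{2\lambda\operatorname{tr}W}.$$
By density and Jensen's inequality, $\Gamma=\mathbb E_\nu\sigma\sigma^\top$ satisfies
$$\operatorname{tr}(W\Gamma)\le4B\|W\|+2\operatorname{tr}W.\tag{5}$$

Let $U$ be the span of the eigenvectors of $\Gamma$ with eigenvalue above $\sqrt B$. Applying (5) to the projection onto $U$ gives $\dim U\le8\sqrt B$ for large $B$. Let $Y$ record the integer parts of the coordinates of $\sigma$ along an orthonormal basis of $U$. Since $\|\sigma\|\le\sqrt m\le B$, the variable $Y$ takes $e^{o(B)}$ values.

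Put $\Sigma=\mathbb E_\nu\operatorname{Cov}(\sigma\mid Y)$, so that $0\preceq\Sigma\preceq\Gamma$. Its compression to $U$ has trace at most $\dim U$, and its compression to $U^\perp$ has norm at most $\sqrt B$. Thus $\|\Sigma\|\le9\sqrt B$, and (5) gives
$$\|\Sigma\|_F^2\le\operatorname{tr}(\Sigma\Gamma)\le36B^{3/2}+2m=o(B^2).$$

Let $p_a^Y$ be the law of $\varphi_a$ given $Y$, and let $\Sigma_{ab}$ be the $q\times q$ blocks of $\Sigma$. Then
$$X_{ab}=\mathbb E\big[q\langle p_a^Y,p_b^Y\rangle-1\big]+q\operatorname{tr}\Sigma_{ab}.$$

For each $\delta>0$ and all $t,t+v\in[-1,q-1]$, we have $h(t+v)\le(1+\delta)h(t)+O_\delta(v^2)$. When $|v|/|t|$ is small this follows from the uniform continuity of $h(t)/t^2$. Otherwise $h(t+v)\le(t+v)^2=O_\delta(v^2)$. By convexity of $h$ and the definition (1),
$$\sum_{a,b}h(X_{ab})\le(1+\delta)\,\kappa\,\mathbb E\Big(\sum_aD(p_a^Y)\Big)^2+O_\delta(\|\Sigma\|_F^2).$$

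Subadditivity of entropy gives $\sum_aD(p^Y_a)\le B+\log(1/\nu(Y))$. The last logarithm is $o(B)$ in $L^2$, because $Y$ takes $e^{o(B)}$ values. Let $\delta\to0$. ∎

### C.2 Merging Coordinates

Let $C,C'\subset[m]$ be disjoint sets of sizes $k,k'\ge1$. Define $r$ and $X$ by
$$r=q^{k+k'-2}\,\nu(C\text{ and }C'\text{ are each monochromatic}),$$
$$r+X=q^{k+k'-1}\,\nu(C\cup C'\text{ is monochromatic}).$$
Then $-r\le X\le(q-1)r$. Let $m_c$ be the number of coordinates of color $c$, and put $\Delta=\mathbb E_\nu\sum_c(m_c/m-1/q)^2$.

Fix a smooth, compactly supported $g:\mathbb R\to\mathbb R$ with $g(0)=g'(0)=0$. We read $r\,g(X/r)$ as $0$ when $r=0$.

**Lemma 10.** *Let $\nu$ be $B$-dense with $m\le B^2$, and let $\beta=B/m$ be small enough. Let $w$ take values in $[0,1]$ and satisfy $|w(r)-w(1)|\le2\min(|r-1|,1)$. If $s=k+k'\le\beta^{-1/4}$ and $(C,C')$ is uniformly random, then*
$$\mathbb E\big[r\,g(X/r)\,w(r)\big]=kk'\,w(1)\operatorname*{avg}_{a\ne b}g(X_{ab})+O_g\big(s^{O(1)}(\beta^{5/2}+\Delta+1/m)\big).$$
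*Moreover, $\operatorname{avg}_{a\ne b}X_{ab}^2=O(\beta^2)$.*

*Proof.* **Fourier bounds.** Identify the colors with $\mathbb Z_q$. Hypercontractivity [14, Chapter 10] states that $\|P\|_p\le(qp)^{j/2}\|P\|_2$ for $p\ge2$ and every real function $P$ of degree at most $j$ on the uniform space $[q]^m$.

Let $f$ be a complex function with $\mathbb E|f|\le1$ and $|f|\le e^B$. Apply Hölder's inequality with $p=B$ to its real and imaginary parts. This gives the level inequality
$$\sum_{|\alpha|=j}|\hat f(\alpha)|^2\le2e^2(qB)^j,\tag{6}$$
where $|\alpha|$ is the size of the support of $\alpha\in\mathbb Z_q^m$.

Take $f$ to be the density of $\nu$, so that $X_{ab}=\sum_{i\ne0}\hat f(ie_a-ie_b)$ for $a\ne b$. The case $j=2$ gives $\operatorname{avg}_{a\ne b}X_{ab}^2=O(\beta^2)$. The case $j=1$, applied to $f$ times a character of $\varphi_a$, gives $\operatorname{avg}_bX_{ab}^2=O(\beta)$ for *every* $a$.

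View $C\cup C'$ as $s$ labeled slots filled at random, and write $X_e$ for the variable attached to a pair $e$ of slots. If $e\ne e'$, then $e'$ has an endpoint outside $e$. Averaging over that endpoint first gives $\mathbb EX_e^2|X_{e'}|=O(\beta^{5/2})$. Consequently
$$\mathbb E|X_{e_1}X_{e_2}X_{e_3}|=O(\beta^{5/2})\quad\text{unless }e_1=e_2=e_3.\tag{7}$$
We also have $|\operatorname{avg}_bX_{ab}|\le q\sqrt\Delta$ for every $a$. Therefore
$$\mathbb EX_eX_{e'}=O(\Delta+1/m)\quad\text{for }e\ne e'.\tag{8}$$

**Expansion of $r$ and $X$.** The number $r$ is the sum of $\hat f(\alpha)$ over the $\alpha$ supported in $C\cup C'$ whose entries sum to zero on each of $C$ and $C'$. For $r+X$, only the total sum must vanish. Call $e$ *crossing* if it joins $C$ to $C'$, and *inner* otherwise. Then
$$\Big|X-\sum_{e\text{ crossing}}X_e\Big|\le\mathcal E,\qquad\Big|r-1-\sum_{e\text{ inner}}X_e\Big|\le\mathcal E,$$
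where $\mathcal E$ is the sum of $|\hat f(\alpha)|$ over the $\alpha$ supported in $C\cup C'$ with $|\alpha|\ge3$. By (6), Cauchy–Schwarz and Minkowski,
$$\|\mathcal E\|_2\le\sum_{j=3}^s\binom sj\Big(\frac{2e^2q^j(qB)^j}{\binom mj}\Big)^{1/2}\le\sum_{j\ge3}\big(O(s\sqrt\beta)\big)^j=O(s^3\beta^{3/2}).$$
Let $U$ and $V$ be the sums of $|X_e|$ over the crossing and the inner pairs. Then $\|U\|_2,\|V\|_2=O(s^2\beta)$ and $U\le qs^2$.

**Removing $r$ and $w$.** Put $\rho=\min(|r-1|,1)$. We claim that
$$|r\,g(X/r)w(r)-g(X)w(1)|=O(X^2\rho+|X|\rho^2).$$
For $r\in[\frac12,\frac32]$, differentiate $r\,g(X/r)$ in $r$ and use $g(t)=O(t^2)$ and $g'(t)=O(|t|)$. For other $r$ we have $\rho\ge\frac12$, and $r\,g(X/r)=O(|X|)$ because $|X|\le qr$. This proves the claim.

Since $|X|\le U+\mathcal E$ and $\rho\le V+\min(\mathcal E,1)$, the error is
$$O\big(U^2V+UV^2+s^2U\mathcal E+V\mathcal E+\mathcal E^2\big).$$
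By (7) and Cauchy–Schwarz, its expectation is $O(s^{O(1)}\beta^{5/2})$.

**Expanding $g(X)$.** Replacing $X$ by $\sum_{e\text{ crossing}}X_e$ changes $g(X)$ by $O(U\mathcal E+\mathcal E^2)$. Integrating $g''$ over a rectangle gives
$$g(t+t')=g(t)+g(t')+g''(0)tt'+O\big(|tt'|(|t|+|t'|)\big).$$
By induction, $g(\sum X_e)$ equals $\sum g(X_e)+g''(0)\sum_{e<e'}X_eX_{e'}$, up to a constant times a sum of products of the kind in (7). Take expectations and use (7) and (8). There are $kk'$ crossing pairs. ∎

## D Upper Bound for the Likelihood Ratio

This section proves Proposition 5. Let $\nu$ be uniform on $A$. Since $|\Phi|\ge q^n/(n+1)^q$, the measure $\nu$ is $B$-dense with $B=(1-\varepsilon)B^\star+q\log(n+1)$. Put $\beta=B/n$. By (2),
$$\beta\to0,\qquad\beta^2L\to\infty,\qquad 1/n=o(\beta^2).$$
All estimates below are uniform in $A$.

### D.1 Revealing the Edges in Continuous Time

Under $\mathbb Q$, every ordered pair of words arrives at rate $1/n^2$. Under $\mathbb P$, we first draw $\varphi\sim\nu$, and then every monochromatic ordered pair arrives at rate $q/n^2$. In both cases the total rate is $1$. The first $L$ arrivals have law $Q$ under $\mathbb Q$, and law $P_A$ under $\mathbb P$. We run the process until time $\tau=L+L^{2/3}$, by which $L$ pairs have arrived with probability $1-o(1)$.

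Let $G_t$ be the multigraph at time $t$, and $|G_t|$ its number of edges. The likelihood ratio is
$$Z_t=q^{|G_t|}\,\nu(\varphi\text{ is constant on each component of }G_t).$$
Let $\nu_t$ be the posterior law of $\varphi$, and let $X_{ab}(t)$ be its pair correlations. Given the past, the pair $(a,b)$ arrives under $\mathbb P$ at rate $(1+X_{ab}(t))/n^2$, and its arrival multiplies $Z_t$ by $1+X_{ab}(t)$.

Because $\nu$ is supported on equipartitions, $\sum_{a,b}X_{ab}(t)=0$. The drift of $\log Z_t$ is therefore
$$I_t=\frac1{n^2}\sum_{a,b}h(X_{ab}(t)).$$

Fix $t\le\tau$ and put $d=2t/n$, which is bounded away from $1$. Given $\varphi$, the graph $G_t$ is a union of $q$ independent subcritical Poisson multigraphs. We need four facts about it.

**(F1)** The component of a given word has size above $k$ with probability $O(e^{-c_1k})$, for a constant $c_1>0$. Indeed, it is dominated by a Poisson$(d)$ branching process. It fails to be a tree with probability $O(1/n)$, because after exploration each pair of its vertices carries an extra edge with probability $O(1/n)$.

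**(F2)** Let $m$ be the number of words that meet no edge or loop, and let $m_c$ count those of color $c$. The $m_c$ have equal means and variances $O(n)$, since two isolation indicators have covariance $O(1/n)$. Also $|m-ne^{-d}|\le n^{2/3}$ with probability $1-n^{-\omega(1)}$, by bounded differences given the number of edges.

**(F3)** Let $\mathrm{cyc}=|G_t|-n+\#\{\text{components}\}$ count the arrivals that fell inside an existing component. Then $\mathrm{cyc}\le\log^3n$ with probability $1-n^{-\omega(1)}$. Indeed, by (F1) all components stay smaller than $\log^2n$ with that probability. As long as they do, such arrivals have rate at most $q\log^2n/n$.

**(F4)** We have $\mathbb P(Z_t\le e^{-\log^3n})\le e^{-\log^3n}$, since $Z_t$ is the likelihood ratio.

Let $\mathcal G$ be the event that the bounds on $m$ and $\mathrm{cyc}$ hold and that $Z_t>e^{-\log^3n}$. It is determined by $G_t$, and has probability $1-n^{-\omega(1)}$.

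View $\nu_t$ as a law on the colorings of the components. Its density with respect to the uniform law is at most $e^Bq^{\rm cyc}/Z_t$. So on $\mathcal G$ it is $(1+o(1))B$-dense, and the same holds for its marginal on the isolated words. By (F2) and the tower property, the imbalance $\Delta$ of this marginal satisfies $\mathbb E[\Delta\mathbf 1_{\mathcal G}]=O(1/n)$.

### D.2 The Drift

**Lemma 11.** *Uniformly over $t\le\tau$ and over $1$-Lipschitz functions $w:\mathbb R\to[0,1]$,*
$$\mathbb E\big[w(\log Z_t)I_t\big]\le\frac{\kappa\beta^2}{(1-2t/n)^2}\,\mathbb E\,w(\log Z_t)+o(\beta^2).$$

*Proof.* We drop $t$ from the notation and abbreviate $w(\log Z)$ to $w$. Fix $\delta>0$. Approximating $h(x)/x^2$ by a polynomial, choose $g$ as in Appendix C.2 with $h\le g\le(1+\delta)h$ on $[-1,q-1]$.

The value $X_{ab}$ depends only on the components $C\ni a$ and $C'\ni b$, so we write it $X_{CC'}$. Let $S_{kk'}$ be the sum of $g(X_{CC'})$ over ordered pairs of distinct tree components of sizes $k$ and $k'$.

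Put $k_0=\lceil(3/c_1)\log(1/\beta)\rceil$. By (F1), the pairs $(a,b)$ that lie in one component, or meet a non-tree component, or meet a component larger than $k_0$, contribute $O(1/n+\beta^3)$ to $\mathbb EI$. Thus
$$\mathbb E[wI]\le\frac1{n^2}\sum_{k,k'\le k_0}kk'\,\mathbb E[wS_{kk'}]+o(\beta^2).\tag{9}$$

Deleting the edges of the two trees leaves a graph in which all words of $C\cup C'$ are isolated. Conversely, by Cayley's formula, there are $k^{k-2}k'^{\,k'-2}$ ways to plant trees on two disjoint sets of isolated words.

Under $\mathbb Q$ the edge multiplicities are independent Poisson$(d/n)$ variables. So planting multiplies the $\mathbb Q$-probability of the graph by $(d/n)^{k+k'-2}$. It multiplies $Z$ by $r$ and produces $X_{CC'}=X/r$, where $r$ and $X$ are defined as in Appendix C.2 from the posterior before planting. This gives the identity
$$\mathbb E[wS_{kk'}]=k^{k-2}k'^{\,k'-2}\Big(\frac dn\Big)^{k+k'-2}\,\mathbb E\sum_{C,C'}r\,g(X/r)\,w(\log Z+\log r),$$
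where the sum is over disjoint sets of isolated words of sizes $k$ and $k'$.

The complement of $\mathcal G$ contributes at most $n^2e^{O(k_0)}\mathbb P(\mathcal G^c)=n^{-\omega(1)}$, because $k_0=O(\log n)$. On $\mathcal G$ the sum has $(1+o(1))(ne^{-d})^{k+k'}/(k!\,k'!)$ terms, uniformly for $k,k'\le k_0$. Apply Lemma 10 to the posterior on the isolated words, and set
$$\mathcal A=\mathbb E\Big[\mathbf 1_{\mathcal G}\,w\operatorname*{avg}_{a\ne b\text{ isolated}}g(X_{ab})\Big]=O(\beta^2).$$
Since $\beta^{5/2}+1/n=o(\beta^2)$, we obtain
$$\mathbb E[wS_{kk'}]=n^2\pi_k\pi_{k'}\big(\mathcal A+(k+k')^{O(1)}o(\beta^2)\big)+n^{-\omega(1)}.\tag{10}$$

We use (10) twice. First, Lemma 9, applied to the colorings of the components, shows that on $\mathcal G$
$$\sum_{k,k'}S_{kk'}\le(1+\delta)(\kappa+o(1))B^2 .$$
Summing (10) over $k,k'\le k_0$ and using (3) therefore gives
$$\mathcal A\le(1+\delta)\kappa\beta^2\,\mathbb Ew+o(\beta^2).$$
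Second, inserting (10) into (9) and using (3) gives
$$\mathbb E[wI]\le\frac{\mathcal A}{(1-d)^2}+o(\beta^2).$$
Combine the two bounds and let $\delta\to0$. ∎

### D.3 Conclusion of the Proof

Let $\Lambda(t)=\kappa\beta^2t/(1-2t/n)$, so that $\Lambda'(t)=\kappa\beta^2/(1-2t/n)^2$. Put
$$\Lambda=\Lambda(\tau)=\big((1-\varepsilon)^2+o(1)\big)\log R.$$
Fix $\delta>0$ and a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$. Set $U_t=(\log Z_t-\Lambda(t))/\Lambda$.

On $[-1,q-1]$ we have $(1+x)\log^2(1+x)=O(h(x))$. Applying Taylor's formula to the jumps of $U_t$ gives
$$\frac d{dt}\mathbb E\chi(U_t)\le\frac1\Lambda\,\mathbb E\big[\chi'(U_t)\,(I_t-\Lambda'(t))\big]+O_\delta\Big(\frac{\mathbb EI_t}{\Lambda^2}\Big).$$

Since $\Lambda\to\infty$, the quantity $\chi'(U_t)/\|\chi'\|_\infty$ is eventually a $1$-Lipschitz function of $\log Z_t$. Lemma 11 bounds the first term by $o(\beta^2/\Lambda)$. With $w=1$, it bounds the second term by $O_\delta(\beta^2/\Lambda^2)$.

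Now $\tau\beta^2=O(\Lambda)$ and $\chi(U_0)=0$. Integrating gives $\mathbb E\chi(U_\tau)\to0$, and hence $\mathbb P(\log Z_\tau>(1+\delta)\Lambda)\to0$.

Apply the test $T$ to the first $L$ arrivals and change measure. This yields
$$P_A(T)\le o(1)+e^{(1+\delta)\Lambda}Q(T).$$
If $(1+\delta)(1-\varepsilon)^2<1$ and $Q(T)\le(\log R)/R$, the right side tends to zero. This proves Proposition 5. ∎

## E An Optimal Feature Map

We prove part 2 of Theorem 2. Put $d=2L/n$, and fix $\delta>0$ small compared with $\varepsilon$. By continuity, there are strictly positive vectors $p_1,\dots,p_J$ such that
$$\bar H=\frac1{J^2}\sum_{i,j}h(q\langle p_i,p_j\rangle-1)\quad\text{and}\quad\bar D=\frac1J\sum_iD(p_i)$$
satisfy $\bar H\ge(1-\delta)\kappa\bar D^2$. Define $\eta$ by $n\eta\bar D=(1+\varepsilon/2)B^\star$. Then $\eta\to0$, and $\eta^2L$ is of order $\log R$.

**Marks.** Let $\mu(0)=1-\eta$ and $\mu(j)=\eta/J$ for $1\le j\le J$. Define $p_0$ by $\sum_{j=0}^J\mu(j)p_j=\mathbf 1/q$, so that $p_0=\mathbf 1/q+O(\eta)$. Draw $\varphi$ uniformly from $\Phi$. Independently for each word $a$, draw a mark $u_a=j$ with probability $\mu(j)\,q\,p_j(\varphi(a))$.

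By (3), there is a constant $k_0$ with $\sum_{k\le k_0}(k-1)\pi_k\ge(1-\delta)d/(1-d)$ for all large $n$. Define
$$K_u(\mathbf x,\mathbf y)=\sum_C\log\lambda_C,\qquad\lambda_C=\frac1q\sum_{c=1}^q\prod_{a\in C}q\,p_{u_a}(c),$$
where $C$ ranges over the components of the pair graph with $2\le|C|\le k_0$.

This function is symmetric. Adding a large multiple of $\mathbf 1_{\mathbf x=\mathbf y}$ makes it positive semidefinite, and so defines a feature map $\psi_u$. The added term can hurt only if the test sentence equals a training sentence of another category. That event has probability at most $Rn_{\rm spl}n^{-L}\to0$.

**Unrelated sentences.** Let $(\mathbf x,\mathbf z)\sim Q$ be independent of $(\varphi,u)$. The pair graph touches at most $2L$ words, and $n-2L$ is of order $n$. By Stirling's formula, the law of $\varphi$ on these words is at most a constant times the uniform law on their colorings.

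Under that uniform law the marks are i.i.d. with law $\mu$, and the $\lambda_C$ are independent with mean $1$. Therefore $\mathbb Ee^{K_u(\mathbf x,\mathbf z)}=O(1)$. By Markov's inequality and a union bound, with probability $1-o(1)$ every training sentence of a wrong category has score below $(1+\varepsilon/2)\log R$.

**Related sentences.** Consider a component of size $k\le k_0$, and count its nonzero marks:

- With none, $\lambda_C=1+O(\eta^2)$, because $\sum_c(qp_0(c)-1)=0$.
- With one, $\lambda_C=1+O(\eta)$.
- With two, say $i$ and $j$, $\lambda_C=q\langle p_i,p_j\rangle+O(\eta)$.

In all cases $\log\lambda_C$ is bounded. So, whatever the color of $C$, the first two moments of $|\log\lambda_C|$ are $O(\eta^2)$. Averaged over the color of $C$, the marks have law $\lambda_C\,\mu^{\otimes k}$. The color-averaged mean of $\log\lambda_C$ is thus
$$\mathbb E_{\mu^{\otimes k}}h(\lambda_C-1)=\binom k2\eta^2\bar H+O(\eta^3).$$

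Let $(\mathbf x,\mathbf y)\sim P_\varphi$, and let $N_{k,c}$ count the components of size $k\ge2$ and color $c$. Its mean does not depend on $c$, and its variance is $O(L)$ by the Efron–Stein inequality. Counting only tree components,
$$\sum_c\mathbb EN_{k,c}\ge q\binom{n/q}kk^{k-2}\frac{L!}{(L-k+1)!}\Big(\frac{2q}{n^2}\Big)^{k-1}\Big(1-\frac{2k}n\Big)^L=(1+o(1))\frac{n\pi_k}k.$$

Given $\varphi$ and the graph, the terms of $K_u$ are independent, with total variance $O(\eta^2L)=o(\log^2R)$. Hence, with probability $1-o(1)$,
$$K_u(\mathbf x,\mathbf y)\ge(1-2\delta)\frac{\eta^2\bar HL}{1-d}\ge(1-3\delta)(1+\varepsilon/2)^2\log R.$$
For small $\delta$ this exceeds $(1+\varepsilon/2)\log R$. We conclude that $\mathbb E_{\varphi,u}\,\mathrm{err}(\psi_u,\{\varphi\})\to0$.

**Fixing the marks.** The logarithm of the density of $(\varphi,u)$ with respect to $\mathrm{Unif}(\Phi)\otimes\mu^{\otimes n}$ is
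$$\iota=\sum_a\log\big(q\,p_{u_a}(\varphi(a))\big).$$
Given $\varphi$, it has mean $n\eta\bar D+O(n\eta^2)$ and variance $O(n\eta)$. So there is a sequence $\delta_n\to0$ such that the event
$$\mathrm{err}(\psi_u,\{\varphi\})\le\delta_n\quad\text{and}\quad\iota\le(1+2\varepsilon/3)B^\star$$
has probability at least $1/2$.

Under the product measure, this event has probability at least $\frac12e^{-(1+2\varepsilon/3)B^\star}$. Some fixed $u$ therefore has a section $A\subset\Phi$ of at least this density. The pair $(A,\psi_u)$ has the required properties. ∎

## F Learned Features and Long Sentences

### F.1 Proof of Theorem 3

**Part 2.** Apply part 2 of Theorem 2 with $\varepsilon/2$ to obtain $(A,\psi)$. Permutations of the vocabulary act transitively on $\Phi$. So $N=\lceil(n\log q+1)|\Phi|/|A|\rceil$ random translates of $A$ cover $\Phi$ with positive probability. Fix such a cover, and take the corresponding translates of $\psi$. Then $\log N\le(1+\varepsilon)B^\star$ for large $n$, and the learner selects a translate that contains $\varphi$.

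Suppose that $n_{\rm spl}\ge3$. The second and third sentences of the categories provide $RL\gg n\log n$ independent monochromatic pairs. With high probability the components of the resulting graph are exactly the concepts. This suffices, because renaming the concepts does not change the error.

**Part 1.** The index $M$ may depend on the training sentences, so we bound events (a) and (b) from the proof of Lemma 7 afresh. Let $K_j$ be the kernel of $\psi_j$, and note that $\log N=o(R)$.

*Event (b).* Condition on $\varphi$ and on the familiar sentences. Let $F_{j,r}\in[0,1]$ be the probability that category $r$ wins strictly among the familiar sentences, under $K_j$, for a test sentence generated by $\mathbf c_r'$.

For fixed $j$ these variables are independent, since $F_{j,r}$ is a function of $\mathbf c'_r$. Also $\sum_r\mathbb EF_{j,r}\le1$, since the test sentence is marginally uniform. Hence $\mathbb E\exp(\sum_rF_{j,r})\le e^{e-1}$, and
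$$\mathbb P(\text{b})\le\frac1R\,\mathbb E\max_j\sum_rF_{j,r}\le\frac{\log N+2}R\to0.$$

*Event (a).* The unfamiliar training sentences $\mathbf y_1,\dots,\mathbf y_R$ are i.i.d. uniform and independent of $\varphi$. Relabel them by an independent random permutation after $M$ has been chosen. They keep these properties, and become exchangeable given $(\varphi,M)$. We may then take the test sentence from any fixed category $r$.

By the chain rule, there is an $r>R/2$ with
$$I(\mathbf y_r;\varphi,M,\mathbf y_{<r})=I(\mathbf y_r;M\mid\varphi,\mathbf y_{<r})\le\frac{2\log N}R\to0.\tag{11}$$
Define
$$T_j=\{(\mathbf x,\mathbf y):K_j(\mathbf x,\mathbf y)>K_j(\mathbf x,\mathbf y_i)\text{ for all }i<r\}.$$
Call $\mathbf y$ *popular for $j$* if $(\mathbf x,\mathbf y)\in T_j$ for more than a fraction $(\log R)/R$ of all $\mathbf x$. Let $T_j'$ be $T_j$ without the pairs whose $\mathbf y$ is popular. Then $Q(T'_j)\le(\log R)/R$.

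By exchangeability, the expected fraction of $\mathbf x$ with $(\mathbf x,\mathbf y_r)\in T_M$ is at most $1/r$. So $\mathbf y_r$ is popular for $M$ with probability at most $2/\log R$. By (11) and Pinsker's inequality, we may then replace $\mathbf y_r$ by an independent uniform sentence at a cost of $o(1)$. This gives
$$\mathbb P(\text{a})\le\mathbb E\max_jP_\varphi(T_j')+o(1).$$

Condition on $\mathbf y_{<r}$. This fixes the sets $T_j'$ and leaves $\varphi$ uniform. Fix $\delta>0$. By Proposition 5, for large $n$ each set $\{\varphi:P_\varphi(T_j')\ge\delta\}$ has density less than $e^{-(1-\varepsilon/2)B^\star}$ in $\Phi$. A union bound over $j$ gives
$$\mathbb P(\text{a})\le\delta+e^{-\varepsilon B^\star/2}+o(1).$$
Let $\delta\to0$. ∎

### F.2 Proof of Theorem 4

The likelihood ratio of $P_\Phi$ against $Q$ is
$$Z=|\mathcal X|K^\star=q^L|\Phi_G|/|\Phi|,$$
where $\Phi_G$ is the set of equipartitions that are constant on the components of the pair graph $G$.

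We use the following classical fact [15]. A random graph with $m$ vertices and mean degree tending to $d>1$ has $(1-d/2+\gamma(d)+o(1))m$ components with high probability. Under $P_\varphi$, the graph $G$ consists of $q$ such graphs on $n/q$ vertices each, apart from $o(n)$ loops and repeated edges. Its number $N_G$ of components therefore satisfies $L-n+N_G=(\gamma(d)+o(1))n$.

Clearly $|\Phi_G|\le q^{N_G}$. For the reverse bound, fix $k_0$. For each $k\le k_0$, the components of size $k$ are divided equally among the colors up to $o(n)$, by symmetry and the Efron–Stein inequality. Permuting the colors among components of equal size preserves the equipartition. At most $n/k_0$ components are larger than $k_0$. Hence $|\Phi_G|\ge q^{N_G-n/k_0-o(n)}$ with high probability.

Since $k_0$ is arbitrary and $|\Phi|=q^{n-o(n)}$,
$$\frac1n\log Z\to\gamma(d)\log q\qquad\text{in }P_\Phi\text{-probability}.$$

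For part 1, choose $s$ with $\limsup n^{-1}\log R<s<\gamma(d)\log q$. The unfamiliar sentence of the correct category has $Z>e^{sn}$ with high probability. Since $\mathbb E_QZ=1$, some sentence of a wrong category reaches this value with probability at most $Rn_{\rm spl}e^{-sn}\to0$.

For part 2, choose $s$ with $\gamma(d)\log q<s<\liminf n^{-1}\log R$. Every $T$ with $Q(T)\le(\log R)/R$ satisfies
$$P_\Phi(T)\le P_\Phi(Z>e^{sn})+e^{sn}Q(T)\to0,$$
and (4) completes the proof. ∎
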